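\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\def\E{\mathbb{E}}\def\R{\mathbb{R}}\def\bbP{\mathbb{P}}
\def\cK{\mathcal{K}}\def\cB{\mathcal{B}}\def\cZ{\mathcal{Z}}
\def\cG{\mathcal{G}}\def\cV{\mathcal{V}}\def\cN{\mathcal{N}}
\def\Rad{R_{\mathrm{ad}}}\def\Rone{R_{\mathrm{one}}}
\DeclareMathOperator{\Tr}{Tr}\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}\DeclareMathOperator{\bias}{bias}

\title{Optimal Sample Selection Under Misspecification:\\
Clipping, Auditing and the Price of Sampling Once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uncertainty-based subsampling trains a probe model, draws one batch of inputs to label, and fits a reweighted model. The method can fail when labels are corrupted, and clipping the sampling ratio has been proposed as a remedy. We determine how close methods that sample once can come to the best fully adaptive learner, on the same pool and with the same finite budget.

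Our main theorem covers every symmetric convex model of bounded corrections to the probe's logits. For a $d$-dimensional target, the minimax risk of one-shot selection is at most $d^{1/3}$ times that of adaptive selection, up to logarithms. The exponent $1/3$ is sharp, and logistic regression with corrupted labels attains it.

For logistic regression we also settle the efficient versions of the question. A clipped uncertainty ratio, computed by a semidefinite program, is optimal up to one logarithm under diffuse misspecification. Under corruption it loses a factor $d$, as every linear method must. A second, simultaneously drawn audit sample reduces this factor to $\sqrt d$ in polynomial time. Under a hardness assumption on sparse PCA, no polynomial-time learner improves the exponent $1/2$, even adaptively.
\end{abstract}

\section{Introduction}

Labels are often the most expensive part of a training set, so it pays to choose which inputs to label. A common recipe scores an unlabeled pool with a probe model, samples one batch according to the scores, and trains on the reweighted batch. Lin et al.~\cite{lin} derive the best sampling ratio for this recipe in well-specified softmax regression. They estimate it from the variance of an ensemble's logits and call the method COPS. Its optimality is asymptotic, and it holds among estimators that use inverse-probability weights.

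The same paper shows that this ratio can lose to uniform sampling when the labels of rare inputs are corrupted. Its remedy is to cap the sampling ratio while continuing to weight each label by the inverse of its uncapped uncertainty. The evidence for this remedy is experimental.

Two questions follow. First, is clipping the right response to misspecification? Second, how good can any method be if it samples only once? A learner that watches the labels arrive can discover where the model is wrong and move its budget there. We measure a method by its \emph{competitive ratio}: its worst-case risk divided by that of the best adaptive learner with the same pool, model and budget. For a $d$-dimensional target, existing general techniques lose a factor of at least $d$. Table~\ref{tab} gives the correct answers.

\begin{table}[h]\centering
\begin{tabular}{llll}
\toprule
Misspecification & Class of methods & Best ratio & Reference\\
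\midrule
Any symmetric convex model & one-shot & $d^{1/3}$ & Theorem~\ref{thm:gap}\\
Diffuse ($\ell_2$ or $\ell_\infty$) & linear, one-shot, efficient & $1$ & Theorem~\ref{thm:clip}\\
Corruption ($\ell_1$) & linear & $d$ & Theorem~\ref{thm:clip}, Proposition~\ref{prop}\\
Corruption ($\ell_1$) & polynomial time & $d^{1/2}$ & Theorems~\ref{thm:audit}, \ref{thm:hard}\\
Corruption ($\ell_1$) & one-shot & $d^{1/3}$ & Theorem~\ref{thm:gap}\\
\bottomrule
\end{tabular}
\caption{Competitive ratios, with logarithms omitted. Each upper bound holds on every pool and each exponent is sharp. Only the lower bound for polynomial time is conditional.}\label{tab}
\end{table}

The contributions are the following.
\begin{itemize}
\item \textbf{The price of sampling once}: Adaptivity reduces the minimax risk by at most $d^{1/3}$, up to logarithms, whatever the symmetric convex model. Label corruption attains this exponent.
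\item \textbf{A derivation of clipping}: One convex program bounds the adaptive minimax risk from both sides. Its solution caps the sampling ratio and weights each label by its inverse uncapped uncertainty, the two features proposed in \cite{lin}.
\item \textbf{An efficient improvement}: An audit sample removes most of the bias that clipping leaves. It lowers the ratio from $d$ to $\sqrt d$.
\item \textbf{A computational barrier}: A polynomial-time learner with ratio $d^{1/2-\epsilon}$ would solve negatively spiked sparse PCA below its conjectured threshold.
\end{itemize}
We study active learning with binary labels; the analysis of corruption in \cite{lin} is also binary. We assume that the true logits are within a constant of the probe's logits and that repeated labels of an input are independent. No condition relates the budget to the dimension, and the probe may be arbitrarily confident.

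\section{Related Works}

\paragraph{Statistical Subsampling and Robust Design.} Asymptotically optimal ratios for unbiased subsampling appear in \cite{wang,ting,lin}. Kolossov et al.~\cite{kolossov} show that biased selection can be much better, and Chaudhuri et al.~\cite{chaudhuri} analyze two-stage designs in well-specified models. Capped influence functions are classical \cite{hampel}, as are designs for robust estimators \cite{muller,wiens}. Uncertainty weighting is used against corruption in \cite{he,ye}. These works do not compare a method with all adaptive learners on a given misspecified pool at a finite budget.

\paragraph{Active Learning and Adaptivity.} Competitive guarantees are known for classification \cite{price} and, through the decision-estimation coefficient, for general interactive problems \cite{chen}. They use adaptive learners and multiply the number of labels by a metric entropy, which is of order $d$ for a $d$-parameter model. For well-specified logistic regression, without an accurate probe, \cite{zhou} obtains $d^2$ times a polynomial in the optimal label complexity. The power of adaptivity on symmetric convex classes has been studied for noiseless measurements \cite{heinrich,krieg}. Our hard instance adapts Heinrich's idea of hiding the signal in one of many blocks. Lemma~\ref{lem:atoms} is related to the lower bounds for adaptive sensing in \cite{arias}.

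\paragraph{Estimation over Convex Sets.} Donoho \cite{donoho} shows that linear estimators are nearly minimax for one linear functional. Applying his argument to each coordinate gives ratio $d$, the best previous bound we know for our setting. For a fixed Gaussian design, Juditsky and Nemirovski prove that linear estimators are nearly minimax over intersections of ellipsoids \cite{jn18}. The corruption-free case of Theorem~\ref{thm:clip} is an analogue for adaptive design. We also use their idea of combining scalar estimates \cite{jn20}, together with medians of means as in \cite{lugosi}.

\section{Theoretical Analysis}

\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean or operator norm, $g$ for a standard Gaussian vector in $\R^d$, and $\sigma$ for the logistic function. The relation $a\lesssim b$ means $a\le Cb$ for a universal constant $C$. A symmetric convex body $\cK$ has norm $\|\cdot\|_\cK$ and support function $h_\cK(y)=\sup_{\theta\in\cK}\langle y,\theta\rangle$.

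\subsection{Sampling Once in Convex Logit Models}

The pool has $n$ points. The probe assigns a known logit $o_i\in\R$ to point $i$, and we put $\phi_i=\sigma'(o_i)$. An unknown parameter $\theta\in\R^p$ determines a correction $f=F\theta\in\R^n$ and a target $t=T\theta\in\R^d$, where $F$ and $T$ are known matrices. Each query at point $i$ returns an independent label with
\[
\bbP(y=1\mid i)=\sigma(o_i+f_i).
\]
\begin{ass}\label{ass:model}
The parameter lies in a known convex body $\cK=-\cK$, on which $\|F\theta\|_\infty\le2$.
\end{ass}

A learner requests labels and returns an estimate $\hat t$. It may use at most $r$ labels in expectation under every $\theta\in\cK$, and its risk is $\sup_{\theta\in\cK}\E\|\hat t-T\theta\|^2$. An \emph{adaptive} learner chooses each query after seeing the earlier labels. A \emph{one-shot} learner fixes all its queries, possibly at random, before seeing any label. Let $\Rad\le\Rone$ be the infima of the risk over these two classes.

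\paragraph{Corrupted logistic regression.} Our main example is the corruption model of \cite{lin}. Point $i$ has features $x_i$, the $i$th row of a matrix $X$, and a mass $D_i>0$. The parameter is $\theta=(\beta,\zeta)\in\cB\times\cZ$, the correction is $f=X\beta+\zeta$, and the target is $T\beta$. Here
\begin{equation}\label{eq:model}
\cB=\{\beta:\beta^\top Q_l\beta\le1,\ l=1,\dots,m\},\qquad
\cZ=\Big\{\zeta:\|\zeta\|_\infty\le1,\ \sum_iD_i|\zeta_i|\le\eta\Big\}.
\end{equation}
The matrices $Q_l\succeq0$ have a positive definite sum and include every $x_ix_i^\top$, so $m\ge n$. Points of small mass are cheap to corrupt. Only the ratios $D_i/\eta$ matter, so we do not normalize the masses. If $\eta=0$, we drop $\zeta$ from the parameter.

Norm constraints fit into $\cB$. So does \emph{diffuse} misspecification, bounded in a weighted $\ell_2$ or $\ell_\infty$ norm: append one feature for each pool point and constrain the new coefficients. If $T^\top T=\sum_iq_i\phi_ix_ix_i^\top$, then for $\hat\beta,\beta\in\cB$ the loss $\|T\hat\beta-T\beta\|^2$ equals, up to universal constants, the excess cross-entropy on clean labels under the test distribution $q$.

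\begin{thm}[The price of sampling once]\label{thm:gap}\leavevmode
\begin{itemize}
\item[(a)] Under Assumption~\ref{ass:model}, for every pool, target and budget,
\[
\Rone\lesssim d^{1/3}\log^2(2p)\,\Rad .
\]
\item[(b)] For infinitely many $d$ there is a corrupted logistic regression problem, with $n$ and $p$ polynomial in $d$, for which
\[
\Rone\gtrsim\frac{d^{1/3}}{\sqrt{\log d}}\,\Rad .
\]
\end{itemize}
\end{thm}
The proof is in Appendix~\ref{app:gap}. Part (a) allows any symmetric convex description of the misspecification. It also allows the convex hull of any sign-symmetric family of bounded networks.

\paragraph{Intuition for the exponent.} Ignore logarithms and write $R=\Rad$. We test the best adaptive learner against two kinds of random truths, and each test yields a one-shot tool by duality. Gaussian ensembles yield a linear estimator with variance $R$ whose possible biases form a set of Gaussian width $\sqrt{dR}$. At squared radius $\rho R$, this set is covered by $\exp(d/\rho)$ candidates. Sums of many small independent perturbations yield a way to choose among $N$ candidates with squared error $R\sqrt{\log N}$, whereas a plain union bound would give $R\log N$. Balancing $\rho$ against $\sqrt{d/\rho}$ gives $\rho=d^{1/3}$.

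\paragraph{Remark 1.} The instance in (b) has more regression coefficients than target dimensions. With $T$ equal to the identity, the same proof gives the exponent $1/5$. If $d$ is required to count all coefficients, we therefore only know that the exponent lies in $[1/5,1/3]$.

\subsection{Efficient Computation of a Clipped Sampling Ratio}

The learner in Theorem~\ref{thm:gap}(a) is not efficient. We now restrict attention to model~\eqref{eq:model}, where an explicit ratio is available.

Given a ratio $\pi$, Lemma~\ref{lem:measure} spends at most $r\pi_i$ labels in expectation at point $i$. It returns independent unbiased estimates $\hat f_i$ of $f_i$, with variance $O(\tau_i^2/\pi_i)$, where $\tau_i=(r\phi_i)^{-1/2}$. For a matrix $\Psi$ with columns $\psi_i\in\R^d$, consider the one-shot learner
\begin{equation}\label{eq:linear}
\pi_i\propto\tau_i\|\psi_i\|,\qquad \hat t=\Psi\hat f .
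\end{equation}
Its variance is $O\big((\sum_i\tau_i\|\psi_i\|)^2\big)$. To control its bias, let $\cG=\{\Gamma\succeq0:\Tr(Q_l\Gamma)\le1\text{ for all }l\}$ and $\bias(A)=\max_{\Gamma\in\cG}\Tr(A\Gamma A^\top)^{1/2}$. Then define
\begin{equation}\label{eq:program}
\Lambda(\gamma)=\min_\Psi\Big\{\bias(T-\Psi X)+\sum_i\tau_i\|\psi_i\|+\gamma\max_i\frac{\|\psi_i\|}{D_i}\Big\}.
\end{equation}
This is a semidefinite program of polynomial size.

\begin{thm}[Clipped uncertainty sampling]\label{thm:clip}
Consider model~\eqref{eq:model}.
\begin{itemize}
\item[(a)] The learner \eqref{eq:linear} built from a minimizer for $\gamma=\eta$ has risk $O(\Lambda(\eta)^2)$, while
\[
\Rad\gtrsim\frac{\Lambda(\eta/\sqrt d)^2}{\log(2m)} .
\]
Hence its competitive ratio is $O(\log 2m)$ if $\eta=0$, and $O(d\log2m)$ in general.
\item[(b)] Let $\Psi$ be a minimizer for any $\gamma\ge0$, and put $\alpha=\max_i\|\psi_i\|/D_i$. There is a matrix $V$ such that, with $u_i=\|V^\top x_i\|$, each $\psi_i$ is a nonnegative multiple of $V^\top x_i$ and
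\[
\|\psi_i\|=\alpha D_i\quad\text{if }u_i>\tau_i,\qquad\qquad \psi_i=0\quad\text{if }u_i<\tau_i .
\]
\end{itemize}
\end{thm}
The proof is in Appendix~\ref{app:clip}.

\paragraph{Intuition for the sampling ratio.} The number $u_i$ is the standard deviation of the logit at $x_i$ in the ensemble $\beta=Vg$. Thus $U_i=\sqrt{\phi_i}\,u_i$ is the square root of the COPS uncertainty score of that ensemble. Points with $U_i<r^{-1/2}$ are not sampled. Points with $U_i>r^{-1/2}$ are sampled at a cap proportional to $D_i/\sqrt{\phi_i}$, however large their uncertainty is. The estimator is proportional to
\[
V^\top\sum_i\frac{\pi_i}{U_i}\,x_i\,\phi_i\hat f_i ,
\]
and $\phi_if_i$ is the mean label residual to first order. So each label is weighted by the inverse of its \emph{uncapped} uncertainty, as in \cite{lin}. The hard threshold differs from the rule proposed there.

The original COPS ratio is also a special case. Take $\eta=0$, let $f$ range over the whole cube, and let the target be its best linear fit $M^{-1/2}\sum_iD_i\phi_ix_if_i$, where $M=\sum_iD_i\phi_ix_ix_i^\top$. For large $r$ the minimizer of \eqref{eq:program} has zero bias, and $\pi_i\propto D_i\sqrt{\phi_i}\,\|x_i\|_{M^{-1}}$.

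\section{Towards an Efficient Strategy Under Label Corruption}

\subsection{Sampling and reweighting are not enough}

Call a learner \emph{linear} if $\E\hat t$ is an affine function of $f$. This includes \eqref{eq:linear} with any ratio and any weights.

\begin{prop}\label{prop}\leavevmode
\begin{itemize}
\item[(a)] The unclipped ratio, obtained from \eqref{eq:program} with $\gamma=0$, has unbounded competitive ratio for $d=1$, whatever estimator is used.
\item[(b)] For every $d$ there is an instance of \eqref{eq:model} on which every linear learner has competitive ratio $\Omega(d)$.
\end{itemize}
\end{prop}
The proof is in Appendix~\ref{app:prop}. Clipping therefore turns an unbounded ratio into the best one available to linear methods, up to a logarithm.

\subsection{An audit removes most of the bias}

Corruption shifts the estimator \eqref{eq:linear} by $\Psi\zeta$. This vector is unknown, but it lies in the convex hull of the $2n$ known vectors $\pm\eta\psi_j/D_j$. To correct it, we only need to estimate the target along these $n$ directions. Each direction is a scalar problem and can have its own estimator, with no loss in dimension. A common allocation for all of them comes from the second-order cone program
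\begin{equation}\label{eq:audit}
\min_{\substack{w\ge0,\ \sum_iw_i\le r\\ b_1,\dots,b_n\in\R^n}}\ \max_j\Big\{h_\cK\big(T^\top\psi_j/D_j-F^\top b_j\big)^2+\sum_i\frac{b_{ji}^2}{\phi_iw_i}\Big\}.
\end{equation}
Here $T$ is viewed as a map on $\theta=(\beta,\zeta)$, and $0/0=0$. Algorithm~\ref{alg} combines the two samples. Neither allocation depends on the labels, so the algorithm is one-shot.

\begin{algorithm}[t]
\caption{Clipped uncertainty sampling with an audit}\label{alg}
\KwIn{An instance of \eqref{eq:model} and a budget $r$.}
\KwOut{An estimate $\hat t$.}
Solve \eqref{eq:program} with $\gamma=\eta/\sqrt d$ to obtain $\Psi$. Solve \eqref{eq:audit} to obtain $w,b_1,\dots,b_n$.

Run the learner \eqref{eq:linear} with budget $r/2$ and call its output $\hat t_0$.

Let $L$ be the least odd integer with $L\ge\max\{3,\log_2n\}$. Apply Lemma~\ref{lem:measure} independently $L$ times with allocation $w/(2L)$. Let $\hat s_j$ be the median of the $L$ values of $\langle b_j,\hat f\rangle$.

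Return $\hat t=\hat t_0-\Psi\hat z$, where $\hat z\in\cZ$ minimizes
$\|\Psi z\|^2-2\sum_jz_j\big(\langle\psi_j,\hat t_0\rangle-D_j\hat s_j\big)$.
\end{algorithm}

\begin{thm}[An efficient $\sqrt d$-competitive learner]\label{thm:audit}
On every instance of \eqref{eq:model}, Algorithm~\ref{alg} has risk $O\big(\sqrt d\,\log(2m)\,\Rad\big)$.
\end{thm}
The proof is in Appendix~\ref{app:audit}. The algorithm solves three convex programs of polynomial size. The first two need only be solved within a constant factor, and the optimization error of the third is added to the risk.

\subsection{The limit of efficient selection}

Theorems~\ref{thm:gap} and~\ref{thm:audit} leave a gap between $d^{1/3}$ and $d^{1/2}$. We give evidence that this gap is computational.

\begin{ass}[Negatively spiked sparse PCA]\label{ass:hard}
Fix any $\epsilon\in(0,1/2)$, and put $k=\lceil\sqrt d\,\rceil$ and $N=\lceil d^{1-\epsilon}\rceil$. Let $v\in\R^d$ be uniform among the vectors with $k$ entries $\pm k^{-1/2}$ and all other entries zero. No randomized polynomial-time test distinguishes, with error probability tending to zero, $N$ independent samples of $\cN(0,I)$ from $N$ independent samples of $\cN(0,I-(1-1/k)vv^\top)$.
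\end{ass}
Conjectures of this type, and low-degree evidence for them, appear in \cite{ding,kelner,buhai}. No other result in this paper uses the assumption.

\begin{thm}[Hardness]\label{thm:hard}
Suppose that Assumption~\ref{ass:hard} holds, and let $\epsilon>0$. No learner, adaptive or not, that runs in time polynomial in the instance size and $r$ has risk $O(d^{1/2-\epsilon}\Rad)$ on all instances of \eqref{eq:model}. This holds even for instances with $n,m,p=O(d)$.
\end{thm}
The proof is in Appendix~\ref{app:hard}. The instance has one hidden direction that is cheap to corrupt. A good learner must concentrate its labels on the points that protect this direction, and its queries then reveal the spike.

\section{Conclusion}

Under diffuse misspecification, a single batch chosen by uncertainty is as good as any adaptive strategy, up to a logarithm. Under corruption, the loss is $d$ for linear methods, $d^{1/3}$ for unrestricted one-shot methods and, conditionally, $\sqrt d$ for efficient methods. Clipping attains the first of these ratios, and clipping with an audit attains the last. The exact exponent in Remark~1 remains open, as does the setting in which each input can be labeled only once.

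\appendix

\section{Proofs of main results}

Fix $R>\Rad$ and an adaptive learner with risk at most $R$. We may assume that its output lies in $T\cK$, since projection does not increase the loss. We may also assume that its number of queries is bounded: start from a learner with risk below $R$, and note that stopping after $H$ queries adds at most $\operatorname{diam}(T\cK)^2r/H$ to the risk. The lemmas of Appendix~\ref{app:lemmas} refer to this learner. Bounds in terms of $\Rad$ follow by letting $R\downarrow\Rad$. The standard facts (F1)--(F7) are stated in the same appendix.

\subsection{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

\begin{proof}
\textbf{Part 1: the upper bound.} By restricting to the range of $T$, assume $d\le p$. The learner runs three independent one-shot experiments, each with budget $r/3$.

\emph{Step 1: a linear estimator whose bias has small width.} Lemma~\ref{lem:gauss} with $S=I$ gives, for all $V\in\R^{p\times d}$,
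\[
|\Tr(TV)|\lesssim\sqrt{dR}\;\E\|Vg\|_\cK+\sqrt R\,\max_i\|(FV)_i\|/\tau_i .
\]
By (F1) we can write $T=A+\Psi F$, where
\[
|\Tr(AV)|\lesssim\sqrt{dR}\;\E\|Vg\|_\cK\ \text{ for all }V,\qquad \sum_i\tau_i\|\psi_i\|\lesssim\sqrt R .
\]
The first experiment runs \eqref{eq:linear} with this $\Psi$. Its output $\hat t_0$ satisfies
\[
t=\hat t_0+A\theta+\xi,\qquad \E\|\xi\|^2\lesssim R .
\]
Let $\theta(g)\in\cK$ be a measurable maximizer of $\langle g,A\theta\rangle$, and put $V=\E[\theta(g)g^\top]$. By (F2),
\[
\E\sup_{\theta\in\cK}\langle g,A\theta\rangle=\Tr(AV)\lesssim\sqrt{dR}\,\log(2p).
\]
Put $\varepsilon^2=d^{1/3}R\log^2(2p)$. By (F3), the set $A\cK$ has an $\varepsilon$-net $\cN$ with $\log|\cN|\lesssim d^{2/3}$. Let $\mathcal U$ be the set of unit vectors $(z-z')/\|z-z'\|$ for distinct $z,z'\in\cN$. This set does not depend on the data. If $\cN=\{z\}$, returning $\hat t_0+z$ finishes the proof, so assume that $\mathcal U$ is nonempty.

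\emph{Step 2: estimating all directions in $\mathcal U$.} Apply Lemma~\ref{lem:atoms} with $j=\lceil d^{1/3}\rceil$ to obtain $\delta$, $w$ and $P$. By (F1), for every unit vector $u$ there is an identity
\[
\langle u,T\theta\rangle=\ell_u(\theta)+\langle b_u,F\theta\rangle+\langle c_u,P^{1/2}T\theta\rangle ,
\]
where $|\ell_u|\le j\delta$ on $\cK$, $\sum_ib_{ui}^2/(\phi_iw_i)\le100\delta^2$, and $\|c_u\|\le10$.

The second experiment measures at one third of the allocation in Lemma~\ref{lem:two}. By that lemma, it estimates the coordinate of $t$ along each eigenvector of $P$ with mean squared error $O(R)$. This gives $\hat y$ with
\[
\E\|\hat y-P^{1/2}t\|^2\lesssim R\Tr P=jR .
\]
Let $L$ be the least odd integer with $L\ge\max\{3,\log_2|\mathcal U|\}$, so that $L\lesssim d^{2/3}$. The third experiment measures $L$ times at $w/(3L)$. In each repetition, $\langle b_u,\hat f\rangle$ is unbiased for $\langle b_u,f\rangle$ and has variance $O(L\delta^2)$. Let $\hat s_u$ be the median of these $L$ values plus $\langle c_u,\hat y\rangle$. Put $\Delta=\max_{u\in\mathcal U}|\hat s_u-\langle u,t\rangle|$. Lemma~\ref{lem:median} gives
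\[
\E\Delta^2\lesssim j^2\delta^2+L\delta^2+jR\lesssim(j+L/j)R\log(2d)\lesssim d^{1/3}R\log(2d).
\]

\emph{Step 3: selection.} Let $\hat z\in\cN$ minimize $J(z)=\max_{u\in\mathcal U}|\langle u,\hat t_0+z\rangle-\hat s_u|$, and return $\hat t=\hat t_0+\hat z$. Choose $z^*\in\cN$ within $\varepsilon$ of $A\theta$. Then $J(z^*)\le\varepsilon+\|\xi\|+\Delta$. The direction of $\hat z-z^*$ belongs to $\mathcal U$ whenever this vector is nonzero, so
\[
\|\hat z-z^*\|\le J(\hat z)+J(z^*)\le2J(z^*).
\]
Hence $\|\hat t-t\|\le3\varepsilon+3\|\xi\|+2\Delta$, which proves (a).

\medskip\noindent
\textbf{Part 2: the lower bound.} Let $k$ be large, and put $b=k^2$ and $M=d=k^3$. The vector $\beta=(\beta_1,\dots,\beta_M)$ has $M$ blocks in $\R^b$. Choose $T=(T_1,\dots,T_M)$ such that
\begin{equation}\label{eq:frames}
s_{\min}(T_a)\ge\tfrac12\ \text{ for every block }a,\qquad \|T_S\|\le3\ \text{ for every set }S\text{ of }k\text{ blocks}.
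\end{equation}
Such a matrix exists. By (F5), independent $\cN(0,1/d)$ entries violate \eqref{eq:frames} with probability at most $Me^{-d/32}+M^ke^{-d/2}<1$.

Take $H\subset\{\pm1\}^b$ and the norm $|\cdot|_H$ from (F7). For each block $a$ and each $h\in H$, the pool contains two points:
\begin{itemize}
\item a \emph{strong} point, with clean logit $\langle h,\beta_a\rangle/\sqrt b$ and mass $\sqrt b/|H|$;
\item a \emph{weak} point, with clean logit $s\langle h,\beta_a\rangle$ and mass $r$, where $s^2=Mb/r$.
\end{itemize}
Set $o=0$ and $\eta=1$, and let $\cB$ be defined by $|x_i^\top\beta|\le1$ alone. We take $r$ sufficiently large in terms of $k$; in particular $s\sqrt b\le1$. The corruption at a weak point is at most $1/r$.

\emph{One-shot learners.} For any one-shot learner, some block $a$ receives at most $r/M$ labels in expectation, whatever the truth is. Let $\beta_a$ be uniform on $\{\pm b^{-1/2}\}^b$, with all other blocks zero. Let $\zeta$ cancel the strong logits, which costs $|\beta_a|_H\le1$. Flipping one sign changes each weak logit in the block by $2s/\sqrt b$ in absolute value. Since $\sigma'\le1/4$, the two laws of the data have KL divergence at most
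\[
\frac rM\cdot\frac18\cdot\frac{4s^2}b=\frac12 .
\]
Their total variation distance is thus at most $1/2$, and every guess of that sign is wrong with probability at least $1/4$. Writing $T_a^+$ for the pseudoinverse, we get $\E\|T_a^+\hat t-\beta_a\|^2\ge1/4$. By \eqref{eq:frames}, $\Rone\ge1/16$.

\emph{An adaptive learner.} We use three rounds, each with budget $r/3$.

In the first round, measure all strong points equally. Let $\tilde\beta$ minimize $\sum_iD_i|\hat f_i-x_i^\top\tilde\beta|$, where the sum is over strong points, and put $v=\beta-\tilde\beta$. By the triangle inequality,
\[
\sum_a|v_a|_H\le2+2\sum_iD_i|\hat f_i-f_i| .
\]
For large $r$ this is at most $3$ with probability at least $1-k^{-9}$. On that event, $\sum_a\|v_a\|\le6$.

In the second round, locate the large blocks of $v$. Let $L$ be the least odd integer with $L\ge12\log_2k$. A \emph{check} of block $a$ draws $h\in H$ uniformly, measures the corresponding weak point with budget $r/(576ML)$, and returns $|\hat f/s-\langle h,\tilde\beta_a\rangle|$. This differs from $|\langle h,v_a\rangle|$ by an error with root mean square at most $\kappa$, where $\kappa\lesssim\sqrt{L/b}=\sqrt L/k$. The average of $192$ independent checks therefore estimates $|v_a|_H$ with root mean squared error at most
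\[
\|v_a\|/\sqrt{192}+\kappa\le|v_a|_H/8+\kappa .
\]
Let $\hat n_a$ be the median of $L$ such averages. By Lemma~\ref{lem:median}, with probability at least $1-M2^{-L}\ge1-k^{-9}$,
\[
\big|\hat n_a-|v_a|_H\big|\le|v_a|_H/2+4\kappa\qquad\text{for all }a .
\]
Let $S$ contain the $k$ blocks with the largest $\hat n_a$. For $a\notin S$, the value $\hat n_a$ is at most the average over $S$, which is at most $9/(2k)+4\kappa$. Hence $\|v_a\|\lesssim\sqrt L/k$ outside $S$.

Sort the blocks outside $S$ by decreasing $\|v_a\|$, and cut them into groups of $k$. The first group has squared norm at most $6\max_{a\notin S}\|v_a\|\lesssim\sqrt L/k$. The norm of each later group is at most $k^{-1/2}$ times the sum of the $\|v_a\|$ in the preceding group. These norms thus sum to at most $6/\sqrt k$. By \eqref{eq:frames},
\[
\Big\|\sum_{a\notin S}T_av_a\Big\|^2\lesssim\sqrt L/k .
\]

In the third round, measure all weak points of the blocks in $S$ equally. Put $\hat\beta_a=(s|H|)^{-1}\sum_hh\hat f_{a,h}$ for $a\in S$, and $\hat\beta_a=\tilde\beta_a$ otherwise. Each block in $S$ has mean squared error $O(bk/(rs^2))=O(k/M)$. By \eqref{eq:frames}, these blocks contribute $O(k^2/M)=O(1/k)$ to the risk.

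Return the projection of $T\hat\beta$ onto $T\cB$. On $\cB$ we have $\|\beta_a\|\le\sqrt b$, so $T\cB$ has diameter at most $6k^4$. The two failure events therefore contribute $O(1/k)$. We conclude that $\Rad\lesssim\sqrt{\log k}/k$, which proves (b).

The argument uses $T$ only through \eqref{eq:frames}. It therefore also applies to the identity on $\R^{Mb}=\R^{k^5}$, which gives Remark~1.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:clip}}\label{app:clip}

\begin{proof}
\textbf{Part 1: the upper bound.} For $\beta\in\cB$ we have $\beta\beta^\top\in\cG$, so $\|(T-\Psi X)\beta\|\le\bias(T-\Psi X)$. Also $\|\Psi\zeta\|\le\eta\alpha$. By Lemma~\ref{lem:measure}, the variance is $O(\sum_i\tau_i^2\|\psi_i\|^2/\pi_i)=O((\sum_i\tau_i\|\psi_i\|)^2)$. The risk is therefore $O(\Lambda(\eta)^2)$. Clearly $\Lambda(\eta)\le\sqrt d\,\Lambda(\eta/\sqrt d)$.

\medskip\noindent
\textbf{Part 2: duality.} We have $\bias(A)=\max_{V\in\cV}\Tr(AV)$, where
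\[
\cV=\{\Gamma^{1/2}W:\Gamma\in\cG,\ \|W\|_F\le1\}.
\]
This set is compact and convex. Indeed, it consists of the $V$ for which $\left(\begin{smallmatrix}\Gamma&V\\V^\top&Y\end{smallmatrix}\right)\succeq0$ for some $\Gamma\in\cG$ and some $Y$ with $\Tr Y\le1$. By the minimax theorem,
\[
\Lambda(\gamma)=\max_{V\in\cV}\Big[\Tr(TV)+\inf_\Psi\Big\{\sum_i\big(\tau_i\|\psi_i\|-\langle\psi_i,V^\top x_i\rangle\big)+\gamma\max_i\frac{\|\psi_i\|}{D_i}\Big\}\Big].
\]
With $u_i$ and $\alpha$ as in the statement, the expression in braces is at least
\begin{equation}\label{eq:slack}
\sum_i(\tau_i-u_i)\|\psi_i\|+\gamma\alpha\ \ge\ \alpha\Big(\gamma-\sum_iD_i(u_i-\tau_i)_+\Big).
\end{equation}
Equality can be attained for every $\alpha\ge0$. So the infimum is zero if $\sum_iD_i(u_i-\tau_i)_+\le\gamma$, and is $-\infty$ otherwise. Hence an optimal $V$ satisfies
\begin{equation}\label{eq:dual}
\Tr(TV)=\Lambda(\gamma),\qquad\sum_iD_i(u_i-\tau_i)_+\le\gamma .
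\end{equation}
An optimal $\Psi$ forms a saddle point with this $V$, so it makes the braces vanish. Equality then holds in the Cauchy--Schwarz step and in \eqref{eq:slack}. This is statement (b).

\medskip\noindent
\textbf{Part 3: the lower bound.} Take $\gamma=\eta/\sqrt d$, and let $V=\Gamma^{1/2}W$ satisfy \eqref{eq:dual}. Define a linear map $\tilde V\xi=(\beta,\zeta)$ by
\[
\beta=V\xi,\qquad\zeta_i=-(1-\tau_i/u_i)_+\,x_i^\top V\xi,
\]
with $\zeta_i=0$ if $u_i=0$. Then $\|(F\tilde V)_i\|=\min\{u_i,\tau_i\}\le\tau_i$.

Put $S=(W^\top W+I/d)^{-1}$. Then $\Tr S^{-1}\le2$, $S\preceq dI$ and $VSV^\top\preceq\Gamma$. Let $\xi=S^{1/2}g$. Each $\|Q_l^{1/2}\beta\|$ has mean at most one and is a $1$-Lipschitz function of $g$. Gaussian concentration gives $\E\|\beta\|_\cB\le1+\sqrt{2\log m}$. Moreover $\|\zeta\|_\infty\le\|\beta\|_\cB$, and
\[
\E\sum_iD_i|\zeta_i|\le\sqrt d\sum_iD_i(u_i-\tau_i)_+\le\eta .
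\]
Thus $\E\|\tilde VS^{1/2}g\|_\cK\lesssim\sqrt{\log2m}$. Lemma~\ref{lem:gauss} now gives $\Lambda(\gamma)^2\lesssim R\log2m$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}\label{app:prop}

\begin{proof}
In both parts, $o=0$, $T=I$, and $\cB$ is defined by $|x_i^\top\beta|\le1$.

(a) Take $x_1=1$, $x_2=1/2$, $D_1=\eta$ and $D_2=1$. For $r>4$, the minimizer with $\gamma=0$ is $\Psi=(1,0)$, so only the first point is labeled. The corruption $\zeta_1=-\beta$ makes its labels independent of $\beta\in[-1,1]$. Every estimator then has risk at least one. Measuring the second point instead gives $\Rad\lesssim\eta^2+1/r$, which can be arbitrarily small.

(b) Let the pool consist of the unit vectors $h/\sqrt d$, for $h$ in the set $H\subset\{\pm1\}^d$ of (F7). Note that $n\ge d$. Put $D_i=\eta=1/n$. Measure all points equally and fit by least absolute deviations. The error $v$ satisfies
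\[
\frac{\|v\|}{\sqrt{3d}}\le\frac1n\sum_i|x_i^\top v|\le2\eta+\frac2n\sum_i|\hat f_i-f_i| .
\]
So $\Rad\lesssim d/n^2$ for large $r$.

Now suppose that $\E\hat t=t_0+\Psi f$. The set $\cB$ contains the unit ball, and $\cZ$ contains each $\pm e_i$. By symmetry, the risk is at least $\|\Psi X-I\|^2$ and at least $\max_i\|\psi_i\|^2$. If the first quantity is below $1/4$, then $\sum_i\|\psi_i\|\ge\Tr(\Psi X)\ge d/2$. In either case the risk is at least $d^2/(4n^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:audit}}\label{app:audit}

\begin{proof}
Write $\Lambda=\Lambda(\eta/\sqrt d)$ and $\alpha=\max_j\|\psi_j\|/D_j$. By \eqref{eq:program} and Theorem~\ref{thm:clip},
\[
\eta\alpha\le\sqrt d\,\Lambda,\qquad\Lambda^2\lesssim R\log2m .
\]
Put $e=\hat t_0-t$. As in Part 1 of Appendix~\ref{app:clip}, $\E\|e-\Psi\zeta\|^2\lesssim\Lambda^2$.

Apply Lemma~\ref{lem:two} to the vectors $\psi_j/D_j$, which have norm at most $\alpha$. It shows that the value of \eqref{eq:audit} is $O(\alpha^2R)$. Hence each repetition estimates $\langle\psi_j,t\rangle/D_j$ with mean squared error $O(L\alpha^2R)$. Put $\Delta_j=\hat s_j-\langle\psi_j,t\rangle/D_j$. Lemma~\ref{lem:median} gives
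\[
\E\max_j|\Delta_j|\lesssim\alpha\sqrt{R\log2n} .
\]
The objective in the last line of the algorithm equals
\[
\|e-\Psi z\|^2-\|e\|^2+2\sum_jD_jz_j\Delta_j .
\]
Compare $\hat z$ with the feasible point $\zeta$. Since $\hat t-t=e-\Psi\hat z$, we obtain
\[
\|\hat t-t\|^2\le\|e-\Psi\zeta\|^2+4\eta\max_j|\Delta_j| .
\]
Taking expectations and using $n\le m$, the risk is $O\big(\Lambda^2+\sqrt d\,\Lambda\sqrt{R\log2n}\big)=O(\sqrt d\,R\log2m)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

\begin{proof}
Suppose that a polynomial-time learner has ratio $O(d^{1/2-3\epsilon})$ for some $\epsilon\in(0,1/6)$. We construct a test that contradicts Assumption~\ref{ass:hard} for this $\epsilon$. Let $W\in\R^{N\times d}$ have the samples as rows. Write $W=G\Sigma^{1/2}$, where $G$ is standard Gaussian and $\Sigma$ is the covariance. Put
\[
M=\lfloor N/\log^2d\rfloor,\qquad r=d^4,\qquad s^2=\frac{kNM}{rd\log d}.
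\]

\textbf{Part 1: the instance and the test.} The regression parameter is $(\beta,\lambda)\in\R^d\times\R^N$, and the target is $\beta$. For each $i\le d$ there is a strong point with clean logit $\beta_i$ and mass $1$. There is also a weak point with clean logit $s(\beta+W^\top\lambda)_i$ and mass $r$. Set $o=0$ and $\eta=1$. Besides bounding the clean logits by one, we impose
\[
\|W\beta\|^2\le1,\qquad\|\lambda\|^2\le4/(kN).
\]
Let $w_i$ be the learner's expected number of labels at weak point $i$ when all parameters are zero. The labels are then fair coins, so polynomially many simulations estimate every $w_i$ within $r/M$, with probability tending to one. Let $S$ contain the indices whose estimate is at least $2r/M$. On that event, $|S|\le M$, and $w_i\le3r/M$ outside $S$. The test reports a spike if $S$ is nonempty and the columns $W_S$ satisfy $s_{\min}(W_S)^2<0.7N$.

By (F5) and a union bound over at most $d^M=e^{o(N)}$ supports, with probability tending to one,
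\begin{equation}\label{eq:rip}
0.9\,x^\top\Sigma x\le\|Wx\|^2/N\le1.1\,x^\top\Sigma x\qquad\text{for all $M$-sparse }x .
\end{equation}
So the test is correct when $\Sigma=I$. In the spiked case, suppose that $S$ contains more than half of the support of $v$. The principal submatrix $\Sigma_S$ then has an eigenvalue at most $1/2+1/k$, and the test is again correct. It remains to show that $S$ has this property. We work on the event that \eqref{eq:rip} and (F6) hold, $\|Wv\|^2\le2N/k$, and $\|W\|\le3\sqrt d$. Its probability tends to one.

\medskip\noindent
\textbf{Part 2: the optimal risk is small.} A learner with unlimited computation may be tailored to the instance, so it may use $v$. It spends half its budget equally on the strong points. Among feasible parameters, it picks $\tilde\beta$ minimizing $\|\hat f-\tilde\beta\|_1$. Put $e=\beta-\tilde\beta$. Then $\|We\|\le2$ and $\|e\|_1\le2+2\|\hat f-f\|_1$. In particular, $\E\|e\|_1^2\lesssim1+d^3/r\lesssim1$.

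Let $e_\perp=e-\langle e,v\rangle v$. Since $|\langle e,v\rangle|\le\|e\|_1/\sqrt k$, for large $d$ we have
\[
\|e_\perp\|_1\le2\|e\|_1,\qquad\|Ge_\perp\|=\|We_\perp\|\le2+\|e\|_1 .
\]
By (F6), $\E\|e_\perp\|^2\lesssim(\log d)/N$.

The other half of the budget goes equally to the $k$ weak points in the support of $v$. The learner estimates $\langle v,\beta\rangle$ by $\sum_iv_i\hat f_i/s$. The bias is at most $\|\lambda\|\|Wv\|+1/(rs)\lesssim1/k$, and the variance is $O(k/(rs^2))$. Combining this estimate with the part of $\tilde\beta$ orthogonal to $v$ gives
\[
\Rad\lesssim d^{2\epsilon-1}\log^3d .
\]
The polynomial-time learner therefore has risk $o(1/k)$.

\medskip\noindent
\textbf{Part 3: the queries reveal the support.} Suppose that $S$ contains at most half of the support of $v$. Then $\Sigma_S\succeq I/2$, so $W_S^\top W_S\succeq0.45NI$ by \eqref{eq:rip}. Take $\beta=v/\sqrt k$. There is a $\lambda$ with $(W^\top\lambda)_S=-\beta_S$ and $\|\lambda\|^2\le4/(kN)$; take $\lambda=0$ if $S$ is empty. Let $\zeta=-\beta$ on the strong points and $\zeta=0$ on the weak points. We have
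\[
\|\beta\|_1=1,\qquad\|W\beta\|^2\le2N/k^2\le1,\qquad\|\beta+W^\top\lambda\|^2\le49d/(kN).
\]
So this parameter is admissible for large $d$. All strong logits vanish, and so do the weak logits in $S$. The KL divergence between the transcript at zero and the transcript at this parameter is at most
\[
\frac18\cdot\frac{3r}M\cdot s^2\cdot\frac{49d}{kN}=O(1/\log d).
\]
By \eqref{eq:lecam}, the learner has risk at least $\|\beta\|^2/8=1/(8k)$. This contradicts Part 2.
\end{proof}

\section{Supporting Lemmas}\label{app:lemmas}

We use the following standard facts.
\begin{itemize}
\item[(F1)] (Hahn--Banach.) Suppose that a linear functional satisfies $|\ell(x)|\le\sum_k\|B_kx\|_{(k)}$ for finitely many linear maps $B_k$ and norms $\|\cdot\|_{(k)}$. Then $\ell=\sum_k\ell_k\circ B_k$, where each $\ell_k$ has dual norm at most one.
\item[(F2)] (Pisier's $K$-convexity bound \cite[Ch.~2]{pisier}.) Let $\cK\subset\R^p$ be a symmetric convex body and let $\theta:\R^d\to\cK$ be measurable. Then $V=\E[\theta(g)g^\top]$ satisfies $\E\|Vg\|_\cK\lesssim\log(2p)$.
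\item[(F3)] (Sudakov's inequality \cite[Ch.~5]{pisier}.) A bounded set $B\subset\R^d$ has an $\varepsilon$-net $\cN$ with $\log|\cN|\lesssim\varepsilon^{-2}(\E\sup_{z\in B}\langle g,z\rangle)^2$.
\item[(F4)] (Matrix Chernoff bound \cite[Thm.~5.1.1]{tropp}.) Independent vectors $t_l\in\R^d$ of norm at most $\delta$ satisfy $\E\|\sum_lt_lt_l^\top\|\le(e-1)\|\sum_l\E t_lt_l^\top\|+\delta^2\log d$.
\item[(F5)] (\cite{davidson}.) For an $N\times M$ standard Gaussian matrix with $N\ge M$, each of the events $s_{\max}>\sqrt N+\sqrt M+x$ and $s_{\min}<\sqrt N-\sqrt M-x$ has probability at most $e^{-x^2/2}$.
\item[(F6)] (\cite[Thm.~1]{rwy}.) With probability $1-O(e^{-cN})$, an $N\times d$ standard Gaussian matrix satisfies $\|Gx\|/\sqrt N\ge\|x\|/4-9\sqrt{(\log d)/N}\,\|x\|_1$ for all $x$.
\item[(F7)] (\cite{alon}.) There is a multiset $H\subset\{\pm1\}^b$ of size $O(b^2)$ whose uniform element $h$ has four-wise independent uniform coordinates. Thus $\E hh^\top=I$ and $\E\langle h,v\rangle^4\le3\|v\|^4$. By H\"older's inequality, $|v|_H:=\E|\langle h,v\rangle|$ lies between $\|v\|/\sqrt3$ and $\|v\|$.
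\end{itemize}

Put $\|f\|_w^2=\sum_iw_i\phi_if_i^2$. Let $\bbP_\theta$ be the law of the learner's transcript, and let $w(\theta)$ be its vector of expected label counts. We have $e^{-2}\phi_i\le\sigma'(o_i+z)\le e^2\phi_i$ for $|z|\le2$. The chain rule therefore gives
\begin{equation}\label{eq:kl}
\KL(\bbP_\theta\,\|\,\bbP_{\theta'})\le4\|F(\theta-\theta')\|_{w(\theta)}^2\qquad(\theta,\theta'\in\cK).
\end{equation}
Integrating $\|\hat t\|^2+\|\hat t-T\theta\|^2\ge\|T\theta\|^2/2$ against $\min(\bbP_0,\bbP_\theta)$ gives the two-point bound
\begin{equation}\label{eq:lecam}
\TV(\bbP_0,\bbP_\theta)\le\tfrac12\quad\Longrightarrow\quad\text{the risk is at least }\|T\theta\|^2/8 .
\end{equation}

The first lemma is a non-sequential version of inverse binomial sampling \cite{ibs}. We call its procedure \emph{measuring at $w$}.

\begin{lemma}[Unbiased logits]\label{lem:measure}
Let $w\in\R_+^n$. There is a one-shot procedure that uses at most $w_i$ labels in expectation at point $i$. For the points with $w_i>0$, it returns independent $\hat f_i$ with $\E\hat f_i=f_i$ and $\operatorname{Var}\hat f_i\le300/(\phi_iw_i)$.
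\end{lemma}
\begin{proof}
Put $a=\phi_i/15$. A \emph{visit} draws an integer $J\ge0$ with $\bbP(J\ge j)=e^{-aj}$ and requests $J$ labels. Its expected cost is at most $1/a$. For $y\in\{0,1\}$ define
\[
Z_y=\sum_{j=1}^J\frac{e^{aj}}j\,\mathbf 1\{\text{the first $j$ labels all equal }y\}.
\]
Let $q$ be the probability of label $y$, so that $1-q\ge e^{-2}\phi_i\ge2a$. Then
\[
\E Z_y=\sum_j\frac{q^j}j=-\log(1-q),\qquad\E Z_y^2=\sum_{j,l}\frac{q^{\max(j,l)}e^{a\min(j,l)}}{jl}.
\]
Without the exponential factor, the double sum equals $\log^2(1-q)+\sum_lq^l/l^2$. For $j\le l$ we have $e^{aj}-1\le aje^{al}$. So the exponential factor adds at most
\[
2a\sum_l(qe^a)^l\le\frac{2a}{1-q-a}\le2 .
\]
Hence $\operatorname{Var}Z_y\le4$. It follows that $Z=Z_1-Z_0-o_i$ has mean $f_i$ and second moment at most $20$. Make a Poisson number of visits with mean $aw_i$, and let $\hat f_i$ be the sum of their values $Z$ divided by $aw_i$. Its variance is $\E Z^2/(aw_i)$. All label counts are drawn before any label is seen.
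\end{proof}

\begin{lemma}[Medians]\label{lem:median}
Let $L\ge3$ be odd. Let $Y$ be the median of $L$ independent variables with second moments at most $v^2$. Then $\bbP(|Y|>xv)\le(2/x)^L$ for $x\ge1$. For any $N\le2^L$ such medians, possibly dependent, $\E\max_kY_k^2\le48v^2$.
\end{lemma}
\begin{proof}
If $|Y|>xv$, then more than half of the variables exceed $xv$ in absolute value. Chebyshev's inequality and a union bound give the first claim. For the second, integrate the tail: $16+\int_4^\infty2xN(2/x)^L\,dx\le48$.
\end{proof}

\begin{lemma}[One direction; cf.~\cite{donoho}]\label{lem:two}
There is an allocation $w$ with $\sum_iw_i\le r$ and the following property. For every $u\in\R^d$, some $b\in\R^n$ satisfies
\[
h_\cK(T^\top u-F^\top b)^2+\sum_i\frac{b_i^2}{\phi_iw_i}\lesssim R\|u\|^2 .
\]
\end{lemma}
\begin{proof}
Take $w=w(0)$. If $\|\theta\|_\cK+3\|F\theta\|_w\le1$, then \eqref{eq:kl} and Pinsker's inequality give $\TV(\bbP_0,\bbP_\theta)\le1/2$. By \eqref{eq:lecam} and homogeneity,
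\[
\|T\theta\|\le\sqrt{8R}\,\big(\|\theta\|_\cK+3\|F\theta\|_w\big)\qquad\text{for all }\theta .
\]
Apply (F1) to the functional $\langle u,T\theta\rangle$.
\end{proof}

\begin{lemma}[Gaussian ensembles]\label{lem:gauss}
Let $V\in\R^{p\times d}$, let $S\in\R^{d\times d}$ be positive definite, and write $(FV)_i$ for the $i$th row of $FV$. Then
\[
\Tr(TV)^2\lesssim R\Big(\Tr(S^{-1})\,\big(\E\|VS^{1/2}g\|_\cK\big)^2+\max_i\frac{\|(FV)_i\|^2}{\tau_i^2}\Big).
\]
\end{lemma}
\begin{proof}
We use the van Trees argument \cite{gill} with a truncated Gaussian prior. Assume $V\ne0$. Rescale $S$ so that the seminorm $N(g)=\|VS^{1/2}g\|_\cK$ has mean $1/4$. Its Lipschitz constant is at most $\sqrt{\pi/2}\,\E N<1/3$. Put $\chi=(1-N)_+$, so that $\E\chi^2\ge9/16$.

Draw $g'$ from the Gaussian density tilted by $\chi^2$. Its Fisher information in any unit direction $e$ is
\[
\frac{\E\big(2\partial_e\chi-\chi\langle e,g\rangle\big)^2}{\E\chi^2}\le\frac{16}9\Big(\frac23+1\Big)^2\le5 .
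\]
Let $\rho$ be the density of $\xi=S^{1/2}g'$, and take $\theta=V\xi$, which lies in $\cK$. Then $\E\|\nabla\log\rho\|^2\le5\Tr S^{-1}$.

Let $\mathcal L(\xi)$ be the likelihood of the transcript. Its score is a martingale with one increment $(y-\sigma(o_i+f_i))(FV)_i$ for each query. So the score has mean zero given $\xi$, and its second moment is at most $e^2r\max_i\phi_i\|(FV)_i\|^2$. Integration by parts in $\xi$ gives
\[
\Tr(TV)=\E\big\langle\hat t-TV\xi,\ \nabla\log\rho+\nabla\log\mathcal L\big\rangle .
\]
There is no boundary term, because $\rho$ is Lipschitz with Gaussian decay and the number of queries is bounded. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{lemma}[Sums of small perturbations]\label{lem:atoms}
Let $j\ge1$ be an integer, and put $\delta^2=65R\log(2d)/j$. There are an allocation $w$ with $\sum_iw_i=r$ and a matrix $P\succeq0$ with $\Tr P=j$ such that, for all $\theta\in\R^p$,
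\[
\|T\theta\|\le j\delta\|\theta\|_\cK+10\delta\|F\theta\|_w+10\|P^{1/2}T\theta\| .
\]
\end{lemma}
\begin{proof}
Let $c=1/100$ and $\mathcal A=\{\theta\in\cK/j:\|T\theta\|=\delta\}$. Every $\theta$ with $\|T\theta\|>j\delta\|\theta\|_\cK$ is a positive multiple of a point of $\mathcal A$. So it suffices to find $w$ and $P$ with
\[
\|F\theta\|_w^2+\delta^{-2}\|P^{1/2}T\theta\|^2\ge c\qquad\text{for all }\theta\in\mathcal A .
\]
Suppose that no such pair exists. The left side is linear in $(w,P)$, which ranges over a compact convex set. The minimax theorem then gives a finitely supported law $\nu$ on $\mathcal A$ with
\begin{equation}\label{eq:nu}
r\max_i\phi_i\E_\nu(F\theta)_i^2\le c,\qquad j\,\big\|\E_\nu(T\theta)(T\theta)^\top\big\|\le c\,\delta^2 .
\end{equation}
Draw $\theta_1,\dots,\theta_j$ independently from $\nu$, together with independent uniform signs $\epsilon_l$. Run the learner on $\theta=\sum_l\epsilon_l\theta_l$, which lies in $\cK$ by symmetry and convexity. Put $t_l=T\theta_l$.

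Fix $l$, and let $\theta'=\theta-\epsilon_l\theta_l\in\cK$. The vector $w(\theta')$ is independent of $\theta_l$. Hence \eqref{eq:kl} and \eqref{eq:nu} give $\E\KL(\bbP_{\theta'}\|\bbP_\theta)\le4c$. Under $\bbP_{\theta'}$, the pair $(\hat t,t_l)$ is independent of $\epsilon_l$. By Pinsker's inequality, under the true parameter,
\[
\bbP\big(\epsilon_l\langle\hat t,t_l\rangle\le0\big)\ge\tfrac12-\sqrt{2c}.
\]
On the other hand, \eqref{eq:nu} gives
\[
\E\big(\epsilon_l\langle t,t_l\rangle-\delta^2\big)^2=\sum_{l'\ne l}\E\langle t_{l'},t_l\rangle^2\le c\,\delta^4 .
\]
So $\epsilon_l\langle t,t_l\rangle\ge\delta^2/2$ with probability at least $1-4c$. Therefore $|\langle\hat t-t,t_l\rangle|\ge\delta^2/2$ with probability at least $1/2-\sqrt{2c}-4c>1/4$.

Let $B\le j$ count the indices $l$ for which this happens. Then $\E\sqrt B\ge\E B/\sqrt j\ge\sqrt j/4$, and
\[
\frac{B\delta^4}4\le\Big\|\sum_lt_lt_l^\top\Big\|\,\|\hat t-t\|^2 .
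\]
By (F4) and \eqref{eq:nu}, the matrix norm has expectation at most $\delta^2\log(2d)$. Take square roots and apply the Cauchy--Schwarz inequality:
\[
\frac{\sqrt j\,\delta^2}8\le\sqrt{\delta^2\log(2d)\,R}\,.
\]
This says that $j\delta^2\le64R\log(2d)$, which contradicts the choice of $\delta$.
\end{proof}

\end{document}
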